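# Column dropping for strongly monotone variational inequalities: integrability and cycling

Claude

*Autonomous unpublished manuscript*

**Abstract** Larsson, Migdalas and Patriksson proved that their generic column generation scheme tolerates column dropping when the problem has a merit function that is independent of the restricted set. We examine how far this extends to variational inequalities. The operator is continuously differentiable, Lipschitz continuous and strongly monotone on $\mathbb R^n$, the column generation problem is linear, and restricted problems are solved exactly. For $n\ge3$, all runs of the scheme on all compact convex sets converge if and only if such a merit function exists, or equivalently, the operator satisfies Frobenius' integrability condition. In the plane the merit function is not necessary. Our main result concerns simplicial decomposition. For $n\ge6$, every non-integrable operator and every $\tau\ge1$, we construct a polytope and a starting vertex from which the method cycles, without ties. It does so under every rule that drops a column after at most $\tau$ consecutive iterations with positive reduced cost. For affine operators $n\ge5$ suffices, and any nonzero asymmetry of the matrix then allows cycling.

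**Keywords** Variational inequality problems · Column generation · Column dropping · Simplicial decomposition · Cycling · Integrability

**Mathematics Subject Classification** Primary 90C33 · Secondary 65K15 · 49J40

## 1 Introduction

We first pose the question, then relate it to earlier work and summarize the answer.

### 1.1 Statement of the problem

Let $X\subset\mathbb R^n$ be non-empty, compact and convex, and let $F:\mathbb R^n\to\mathbb R^n$. We call
$$r(x,y):=F(x)^{\mathrm T}(y-x)$$
the *reduced cost* of $y$ at $x$. The variational inequality problem is to find $x\in X$ such that $r(x,y)\ge0$ for all $y\in X$. The following assumption holds throughout.

**Assumption 1** (*regularity*). The operator $F$ is continuously differentiable, Lipschitz continuous with constant $\Lambda$, and strongly monotone: for some $\mu>0$,
$$[F(x)-F(y)]^{\mathrm T}(x-y)\ge\mu\|x-y\|^2,\qquad x,y\in\mathbb R^n.$$

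Then $F$ has a unique zero, and the problem has a unique solution $\operatorname{sol}(Z)$ on every non-empty, compact and convex set $Z$.

**Definition 1** (*ordinal potential*). An ordinal potential for $F$ on a convex set $C$ is a continuous function $\psi:C\to\mathbb R$ whose unique minimizer over each non-empty, compact and convex $Z\subseteq C$ is $\operatorname{sol}(Z)$.

This is a set-independent merit function in the sense of Larsson et al. (2015, Lemma 1 and Assumption 11). The name is borrowed from Monderer and Shapley (1996).

**Definition 2** (*integrability*). The operator $F$ is integrable if, whenever $F(x)\ne0$, the Jacobian $\nabla F(x)$ is symmetric on the hyperplane $F(x)^\perp$, that is,
$$v^{\mathrm T}\nabla F(x)u=u^{\mathrm T}\nabla F(x)v,\qquad u,v\in F(x)^\perp. \tag{1}$$

Larsson et al. (2015, Theorem 3) use a set-independent merit function to prove convergence under column dropping. Their Remark 6 points out that the gap functions they use for variational inequalities and saddle-point problems do depend on the set. We ask for which operators columns can safely be dropped, whatever the feasible set.

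### 1.2 Background and motivation

For convex minimization over a polytope, simplicial decomposition remains finite when all columns of zero weight are discarded (von Hohenbalken 1977; see also Hearn et al. 1987). For variational inequalities, Lawphongpanich and Hearn (1984) allow columns to be dropped only when the gap function has decreased. Some precaution is known to be needed, since the Frank–Wolfe method with exact one-dimensional restricted problems can cycle on a strongly asymmetric affine problem (Hammond 1984).

One might expect the precaution to be needless when the asymmetry is mild. Several methods inherited from optimization converge under a bound on the asymmetry (Pang and Chan 1982; Dafermos 1983; Hammond and Magnanti 1987). Gidel et al. (2017) prove convergence of Frank–Wolfe variants for saddle-point problems whose coupling is weak relative to geometric constants of the feasible set. With prescribed vanishing steps, the Frank–Wolfe method needs no bound on the asymmetry at all (Hough 2026; Harks 2026). One might also expect it to be enough to keep unused columns for a long but fixed time. We show that both expectations fail, even in combination and in a fixed dimension.

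Two ingredients are classical. The first comes from consumer theory, where integrability yields a utility function and its failure yields cycles of pairwise comparisons (Samuelson 1950; Ville 1951; Debreu 1972; Hurwicz and Richter 1979). The second is the neighbourliness of the trigonometric moment curve (Carathéodory 1911; Gale 1963). A cycle of comparisons need not be followed by simplicial decomposition, which always takes the most attractive vertex and re-solves over all stored columns. Our main contribution is a polytope that forces the method to follow one.

### 1.3 Preview

Section 2 specifies the algorithms, all of which use linear column generation and exact restricted problems. Section 3 shows that, for $n\ge3$, the generic scheme always converges if and only if $F$ has an ordinal potential, and that this equivalence fails for $n=2$.

Section 4 contains the main result. For $n\ge6$ and every non-integrable $F$, each dropping rule that retains unused columns for a bounded time makes simplicial decomposition cycle on some polytope. Section 5 treats affine operators, for which $n\ge5$ suffices, and gives a cycling saddle-point problem with arbitrarily weak coupling.

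## 2 Requirements on the dropping rule

Table 1 states the scheme of Larsson et al. (2015, Sect. 5.3) in our setting. A run *converges* if it stops or if $x^k\to\operatorname{sol}(X)$.

**Table 1** Generic scheme with column dropping

| Step | Action |
|---|---|
| 0 (*start*) | Choose $x^0\in X$ and set $k=0$. |
| 1 (*pricing*) | Let $y^{k+1}$ minimize $r(x^k,\cdot)$ over $X$. Stop if the minimum is zero. |
| 2 (*update*) | Choose a closed convex set $X^{k+1}$ with $\operatorname{conv}\{x^k,y^{k+1}\}\subseteq X^{k+1}\subseteq X$. |
| 3 (*restricted problem*) | Set $x^{k+1}=\operatorname{sol}(X^{k+1})$, increase $k$ by one, and go to Step 1. |

*Simplicial decomposition* is the special case in which $X$ is a polytope, $x^0$ and all $y^k$ are vertices, and $X^k=\operatorname{conv}W^k$. The set $W^k$ of stored columns is given by
$$W^0=\{x^0\},\qquad W^{k+1}=(W^k\setminus D^k)\cup\{y^{k+1}\}.$$
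A *dropping rule* selects $D^k\subset W^k$ subject to $x^k\in\operatorname{conv}(W^k\setminus D^k)$. A column $y\in W^k$ is *idle* in iteration $k$ if $r(x^k,y)>0$. An idle column has zero weight in every representation of $x^k$ as a convex combination of stored columns.

**Definition 3** (*patience*). A dropping rule has patience $\tau\ge1$ if every column that is stored and idle in each of the iterations $k-\tau+1,\dots,k$ belongs to $D^k$.

The rule may drop columns earlier, may be randomized, and may use any information about the problem.

*Example 1* (rules of finite patience). Von Hohenbalken's rule has patience 1. Deleting a column after $\tau$ consecutive iterations with zero weight gives patience $\tau$. A pool of fixed size, from which the column that has been idle longest is evicted, also has finite patience.

## 3 Convergence of the generic scheme

### 3.1 The characterization

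**Lemma 1** (potentials and convergence).

(a) *Let $\psi$ be continuous on a convex set $C$. Suppose that at each $x\in C$ with $F(x)\ne0$ it is differentiable, with $\nabla\psi(x)$ a positive multiple of $F(x)$. Then $\psi$ is an ordinal potential on $C$.*

(b) *If $F$ has an ordinal potential on $X$, then every run of the scheme in Table 1 converges.*

*Proof* (a) Let $x=\operatorname{sol}(Z)$ and $y\in Z\setminus\{x\}$. For $0<t\le1$,
$$F(x+t(y-x))^{\mathrm T}(y-x)\ge\mu t\|y-x\|^2>0.$$
Hence $\psi$ increases strictly along the segment from $x$ to $y$.

(b) This is essentially Theorem 3 of Larsson et al. (2015), and we include the short argument. In an infinite run, $\psi(x^{k+1})$ is at most the minimum of $\psi$ on $[x^k,y^{k+1}]$. In particular, $\psi(x^k)$ decreases to a limit. If $(\tilde x,\tilde y)$ is an accumulation point of $(x^k,y^{k+1})$, it follows that $\tilde x$ minimizes $\psi$ on $[\tilde x,\tilde y]$. Thus $r(\tilde x,\tilde y)\ge0$. Since $\tilde y$ minimizes $r(\tilde x,\cdot)$ over $X$, we have $\tilde x=\operatorname{sol}(X)$. □

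We identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. On $\mathbb C$ it is $\langle w,w'\rangle=\operatorname{Re}(\bar ww')$.

**Lemma 2** (normal form). *Let the matrix $A$ be positive definite and not symmetric on a subspace $E$. There are $\delta>0$ and an injective linear map $T:\mathbb C\to E$ such that $T^{\mathrm T}AT$ is multiplication by $1-i\delta$. If $\dim E\ge5$, then $T$ extends to an injective linear map $\mathbb R^5\to E$ for which $M=T^{\mathrm T}AT$ has the form*
$$M(w,z,h)=\big((1-i\delta)w,\ z,\ h+\gamma\operatorname{Re}z\big),\qquad\gamma\in\mathbb R. \tag{2}$$

*Proof* Put $a(u,v)=v^{\mathrm T}Au$, and use the symmetric part of $a$ as the inner product on $E$. The skew part is represented by a nonzero skew-adjoint operator. This operator has an invariant plane on which, in suitable orthonormal coordinates, it is multiplication by $-i\delta$ with $\delta>0$. This proves the first claim.

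The orthogonal complement of the plane is also invariant, so $a$ has no terms coupling the two. If $\dim E\ge5$, take a three-dimensional subspace $E'$ of the complement. The skew part of $a$ restricted to $E'$ has a unit null vector $u_2$. Choose a unit vector $u_1\in E'$ orthogonal to $u_2$, and then $u_3\in E'$ with
$$a(u_3,u_1)=a(u_3,u_2)=0,\qquad a(u_3,u_3)=1.$$
These vectors form a basis of $E'$, in which the only possibly nonzero off-diagonal entry of $a$ is $\gamma=a(u_1,u_3)$. This gives (2). □

The reduced cost for the planar operator is
$$\sigma(w,w'):=\langle(1-i\delta)w,\ w'-w\rangle .$$
It is invariant under simultaneous rotation of its arguments and satisfies $\sigma(w,w')+\sigma(w',w)\le0$. For real $\rho,\rho'$ we have $\sigma(\rho,\rho')=\rho(\rho'-\rho)$.

Given $\delta>0$, we fix an odd integer $N\ge3$ with $\tan(\pi/N)<\delta$, and put $\eta=\pi/N$ and $\nu=e^{2i\eta}$. Then
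$$\sigma(\nu^{j+1},\nu^j)=(\delta-\tan\eta)\sin2\eta>0. \tag{3}$$
Thus each vertex of the regular $N$-gon solves the planar problem on the edge joining it to its predecessor.

**Theorem 1** (necessity of a set-independent merit function). *Let $n\ge3$ and let Assumption 1 hold. The following are equivalent.*

(i) *$F$ is integrable.*

(ii) *$F$ has an ordinal potential on $\mathbb R^n$.*

(iii) *On every non-empty, compact and convex set, every run of the scheme in Table 1 converges.*

*Proof* (i) ⇒ (ii). Move the zero of $F$ to the origin and write $x=e^su$ with $\|u\|=1$. For $x\ne0$, the equation $F(x)^{\mathrm T}dx=0$ becomes
$$ds=-\frac{F(e^su)^{\mathrm T}du}{F(e^su)^{\mathrm T}u}. \tag{4}$$
Its coefficient is $C^1$, and has norm at most $\Lambda/\mu$ by Assumption 1. Frobenius' theorem (Dieudonné 1960, Sect. 10.9) states that, under the integrability condition (1), such an equation has a unique local solution $s(u)$ through every point, with $C^1$ dependence on the initial value.

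The bound on the coefficient lets solutions be continued along every smooth path in the unit sphere. The sphere is simply connected because $n\ge3$. For a fixed $u_0$, the solution with $s(u_0)=c$ therefore extends to a solution $s(u,c)$ on the whole sphere, and $|s(u,c)-c|\le\pi\Lambda/\mu$.

For each $u$, the map $c\mapsto s(u,c)$ is the flow of a scalar differential equation with bounded $C^1$ right-hand side. It is thus a bijection of $\mathbb R$ with positive derivative. Define
$$\psi(e^{s(u,c)}u)=e^c,\qquad\psi(0)=0.$$
This function is continuous, and $C^1$ away from the origin. Its level surfaces are orthogonal to $F$, and its radial derivative is positive. Hence $\nabla\psi$ is a positive multiple of $F$, and Lemma 1(a) applies.

(ii) ⇒ (iii). This is Lemma 1(b).

(iii) ⇒ (i). Suppose that (1) fails at a point $\bar x$ with $F(\bar x)\ne0$. Take $T:\mathbb C\to F(\bar x)^\perp$ from Lemma 2 with $A=\nabla F(\bar x)$, and choose $v$ with $F(\bar x)^{\mathrm T}v=1$. Put $\Phi_t(w,h)=\bar x+tTw+t^2hv$. By differentiability,
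$$\lim_{t\downarrow0}\ t^{-2}\,r\big(\Phi_t(w,h),\Phi_t(w',h')\big)=\sigma(w,w')+h'-h. \tag{5}$$
For $j$ modulo $N$, let
$$a_j=\Phi_t(\nu^j,0),\qquad b_j=\Phi_t\Big(\frac{-L\nu^j}{1+i\delta},\ L\cos\eta\Big),$$
and let $X$ be the convex hull of these points. The limit (5) for the pair $(a_j,b_l)$ equals
$$L\big(\cos\eta-\cos2(l-j)\eta\big)-1.$$
As $L\to\infty$, this tends to $-\infty$ for $l=j$ and to $+\infty$ otherwise. The limits for the pairs $(a_j,a_l)$ do not depend on $L$.

Fix $L$ large and then $t$ small. Then $b_j$ is the unique minimizer of $r(a_j,\cdot)$ over $X$, with a negative value, and $r(a_{j+1},b_j)>0$. By (3), also $r(a_{j+1},a_j)>0$. Hence $a_{j+1}=\operatorname{sol}(\operatorname{conv}\{a_j,b_j,a_{j+1}\})$. Choosing these triangles in Step 2 gives a periodic run that does not converge. □

*Remark 1* (relation to the original assumption). The potential constructed above decreases in every direction of negative reduced cost. It therefore also meets the descent requirement in Assumption 11 of Larsson et al. (2015). In our setting and for $n\ge3$, no weaker condition on $F$ can give the conclusion of their Theorem 3 on all feasible sets.

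### 3.2 The planar case

The restriction on the dimension in Theorem 1 cannot be removed.

**Theorem 2** (convergence without a potential in the plane). *Let $F(w)=(1-i\delta)w$ on $\mathbb C$, with $0<\delta<\pi/64$. Then $F$ has no ordinal potential on $\mathbb C$, but statement* (iii) *of Theorem 1 holds.*

*Proof* By (3), a potential would satisfy $\psi(\nu^{j+1})<\psi(\nu^j)$ for all $j$, which is impossible.

If $0\notin X$, the argument has a smooth branch near $X$, and Lemma 1 applies to $\psi(w)=|w|e^{-\delta\arg w}$.

Now let $0\in X$, so that $\operatorname{sol}(X)=0$, and consider an infinite run. Write $x^{k+1}=\rho_ke^{i\Delta_k}x^k$ with $\rho_k>0$ and $\Delta_k\in(-\pi,\pi]$. The inequality $r(x^{k+1},x^k)\ge0$ gives $\rho_k\le\cos\Delta_k+\delta\sin\Delta_k$. The logarithm of the right-hand side has second derivative at most $-1$ on the interval where it is defined. Therefore
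$$\log\rho_k\le\delta\Delta_k-\tfrac12\Delta_k^2. \tag{6}$$

Let $a$ be a point of $X$ of largest modulus. Let $\varphi_k$ be the angle from $a$ to $-F(x^k)$, lifted to $\mathbb R$ so that $\varphi_{k+1}=\varphi_k+\Delta_k$. We claim that $\Delta_k\ge\pi/4$ whenever $(\varphi_k,\varphi_{k+1}]$ contains a multiple of $2\pi$.

Indeed, $-F(x^k)$ then makes an angle of at most $\Delta_k$ with $a$. The same bound holds for its angle with $y^{k+1}$, because $y^{k+1}$ maximizes $\langle-F(x^k),\cdot\rangle$ and $|y^{k+1}|\le|a|$. So $-F(x^{k+1})$ makes an angle of at most $2\Delta_k$ with $y^{k+1}$. Since $r(x^{k+1},y^{k+1})\ge0$, this angle is not acute, which proves the claim.

For $m<k$, put $Q_{mk}=\sum_{l=m}^{k-1}\Delta_l^2$. Counting the multiples of $2\pi$ in $(\varphi_m,\varphi_k]$, and then summing (6), gives
$$\varphi_k-\varphi_m\le2\pi+\frac{32}{\pi}Q_{mk},\qquad
\log\frac{|x^k|}{|x^m|}\le2\pi\delta-\Big(\frac12-\frac{32\delta}{\pi}\Big)Q_{mk}. \tag{7}$$

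Suppose that $x^k\not\to0$. By (7), $|x^k|$ is then bounded away from zero, $\sum_k\Delta_k^2$ is finite, and $\varphi_k$ is bounded above. The sequence $\log|x^k|-\delta\varphi_k$ is non-increasing by (6) and bounded below, so its increments tend to zero. Thus $\Delta_k\to0$ and $\rho_k\to1$, whence $x^{k+1}-x^k\to0$. This contradicts the pair of inequalities
$$r(x^{k+1},y^{k+1})\ge0,\qquad r(x^k,y^{k+1})\le r(x^k,0)=-|x^k|^2 .\qquad\square$$

## 4 Cycling of simplicial decomposition

The cycle in Theorem 1 uses the freedom to insert points that the column generation problem never produced. Simplicial decomposition has no such freedom, so the polytope itself must steer the method.

### 4.1 The construction

The cycle has $N$ stages, indexed modulo $N$. Stage $j$ uses the columns
$$C_j=\{p_j,q_{j,1},\dots,q_{j,\tau+1}\},$$
consisting of an *anchor* $p_j$ and $\tau+1$ remote columns in nearly the opposite direction. The first component $w$ of the iterates follows the polygon in (3). The components $z$ and $h$ are tiny in the iterates and large in the columns. They therefore control pricing while hardly affecting comparisons between iterates. The first $\tau$ remote columns of a stage occupy the method until it has dropped the preceding stage.

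**Table 2** The cycle

| Iterate $x$ | Support $S$ | Permitted columns $U$ | Entering column |
|---|---|---|---|
| $p_0$ (start) | $\{p_0\}$ | $\{p_0\}$ | $q_{0,1}$ |
| $x_{j,m}$, $1\le m\le\tau$ | $\{p_j,q_{j,m}\}$ | $C_{j-1}\cup\{p_j,q_{j,1},\dots,q_{j,m}\}$ | $q_{j,m+1}$ |
| $x_{j,\tau+1}$ | $\{p_j,q_{j,\tau+1}\}$ | $C_j$ | $p_{j+1}$ |
| $x_{j,\tau+2}$ | $\{p_j,q_{j,\tau+1},p_{j+1}\}$ | $C_j\cup\{p_{j+1}\}$ | $q_{j+1,1}$ |

**Lemma 3** (a cycle in five dimensions). *Let $F(x)=Mx$, where $M$ is positive definite and of the form* (2) *with $\delta>0$. Let $\tau\ge1$. There are columns and iterates in $\mathbb R^5$ such that, in every row of Table 2:*

(a) *$S$ is affinely independent, $x$ lies in the relative interior of $\operatorname{conv}S$, and $r(x,\cdot)=0$ on $S$;*

(b) *$r(x,\cdot)>0$ on $U\setminus S$;*

(c) *the entering column has a strictly smaller reduced cost than each of the other $N(\tau+2)-1$ columns.*

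*Proof* We choose constants $\varepsilon,K,V,H,L_{\tau+1},\dots,L_1$, in this order. All limits and $O$-terms refer to $H\to\infty$ with $\varepsilon$, $K$ and $V$ fixed.

*Step 1: constants.* Put $\omega=-e^{i\eta}$. Since $N$ is odd, $\omega=\nu^{(N+1)/2}$ is a primitive $N$th root of unity, and $\omega^2=\nu$. Define angles $\chi_l$ by $e^{i\chi_l}=e^{-i\eta/2}\omega^l$, and put
$$f_l=(\sin\chi_l-\sin\chi_0)^2,\qquad g_l=\frac{\cos\chi_0-\cos\chi_l}{2\cos\chi_0}.$$
The $N$ angles form a grid of spacing $2\eta$ on the circle. The unique one nearest to $0$ is $\chi_0=-\eta/2$, and the unique one nearest to $\pi$ is $\chi_1=\pi+\eta/2$. These two have the same sine, which no other angle shares. Hence
$$f_0=f_1=0,\quad g_0=0,\quad g_1=1,\qquad f_l>0\ \text{ and }\ 0<g_l<1\quad(l\ne0,1). \tag{8}$$

By (3), we can choose $\varepsilon>0$ with $\tau\varepsilon\le1/2$ such that
$$\sigma(\rho\nu,\rho')>\varepsilon,\quad\text{and hence}\quad\sigma(\rho',\rho\nu)<0,\qquad\rho,\rho'\in[1-\tau\varepsilon,1]. \tag{9}$$
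The number $c_0=2(1+\delta)$ bounds $|\sigma|$ on the unit disc. Choose $K>0$ and then $V>c_0$ so that
$$\tfrac12Kf_l>c_0+1,\qquad V(1-g_l)>Kf_l\qquad(l\ne0,1). \tag{10}$$

*Step 2: anchors and their reduced costs.* Define
$$p_l=\Big(\frac{Ke^{-i\eta}\nu^l}{2(1+i\delta)},\ H\omega^l,\ H^2\Big).$$
Fix $j$ and real numbers $\rho,a,b$. We claim that for all large $H$ there is a point $x=(\rho\nu^j,O(1/H),O(1/H))$ with
$$r(x,p_l)=-K\rho f_{l-j}+a+bg_{l-j}\qquad\text{for all }l. \tag{11}$$
Since $\sin^2\chi=(1-\cos2\chi)/2$, the right-hand side of (11) can be written as
$$\tfrac12K\rho\cos2\chi_{l-j}+\langle\zeta,\omega^l\rangle+t_0,$$
where $\zeta\in\mathbb C$ and $t_0\in\mathbb R$ are independent of $l$ and $H$. Consider
$$x=\big(\rho\nu^j,\ \zeta/H,\ t/H^2-\gamma\operatorname{Re}\zeta/H\big).$$
By (2), $Mx=((1-i\delta)\rho\nu^j,\ \zeta/H,\ t/H^2)$, and so
$$\langle Mx,p_l\rangle=\tfrac12K\rho\cos2\chi_{l-j}+\langle\zeta,\omega^l\rangle+t .$$
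Thus (11) holds if $t-\langle Mx,x\rangle=t_0$. Uniformly for bounded $t$ we have $\langle Mx,x\rangle=\rho^2+O(H^{-2})$. The intermediate value theorem gives a solution with $|t-t_0-\rho^2|\le1$, which proves the claim.

Put
$$w_{j,m}=(1-m\varepsilon)\nu^{j-1}\quad(1\le m\le\tau),\qquad w_{j,\tau+1}=w_{j,\tau+2}=\nu^j.$$
For $m\le\tau+1$, the claim provides points $x_{j,m}=(w_{j,m},O(1/H),O(1/H))$ such that
$$r(x_{j,m},p_l)=-K(1-m\varepsilon)f_{l-j+1}+\tfrac{\varepsilon}{4}(1-g_{l-j+1})\qquad(m\le\tau), \tag{12}$$
$$r(x_{j,\tau+1},p_l)=-Kf_{l-j}-Vg_{l-j}. \tag{13}$$
In both cases $p_j$ has reduced cost zero. In (12), $p_{j-1}$ has reduced cost $\varepsilon/4$. In (13), the minimum over $l$ is $-V$, and by (10) it is attained only at $l=j+1$.

*Step 3: the change of anchor.* Write $x=x_{j,\tau+1}$. For large $H$, the second components of $p_j-x$ and $p_{j+1}-x$ are linearly independent over $\mathbb R$, because $\omega$ is not real. By positive definiteness, the plane through $x,p_j,p_{j+1}$ contains a unique point $x'$ at which $Mx'$ is orthogonal to the plane. Set $x_{j,\tau+2}=x'$ and write
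$$d=x'-x=\alpha(p_{j+1}-x)+\beta(p_j-x).$$
Since $r(x,p_{j+1})\ne0$, we have $d\neq0$. Moreover,
$$\langle Md,d\rangle=-\langle Mx,d\rangle=\alpha V, \tag{14}$$
so $\alpha>0$.

The second component of $d$ shows that $\|d\|\ge cH(|\alpha|+|\beta|)$ for a constant $c>0$. With (14), this gives $\alpha,\beta=O(H^{-2})$ and $\|d\|=O(1/H)$. The third component of $d$ is $(\alpha+\beta)(H^2+O(1/H))$, so $\alpha+\beta=O(H^{-3})$. The first two components of $d$ therefore satisfy
$$d_w=O(H^{-2}),\qquad Hd_z=H^2\alpha(\omega^{j+1}-\omega^j)+O(1/H).$$

All anchors have the same third component. Consequently, up to a term independent of $l$,
$$r(x',p_l)-r(x,p_l)=H^2\alpha\langle\omega^{j+1}-\omega^j,\omega^l\rangle+O(1/H).$$
The inner product equals $-2\cos(\eta/2)\cos\chi_{l-j}$, which is an affine function of $g_{l-j}$. Together with (13), this gives
$$r(x',p_l)=-Kf_{l-j}+a_H+b_Hg_{l-j}+O(1/H),$$
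with $a_H,b_H$ independent of $l$. The left-hand side vanishes for $l=j$ and $l=j+1$. By (8), $a_H$ and $b_H$ are therefore $O(1/H)$, and
$$r(x_{j,\tau+2},p_l)=-Kf_{l-j}+O(1/H). \tag{15}$$

*Step 4: slopes.* For $1\le m'\le\tau+1$, define
$$s_{l,m'}(x)=\langle Mx,\ x_{l,m'}-p_l\rangle=r(x,x_{l,m'})-r(x,p_l).$$
We claim that the following hold for large $H$.

(A) At $x_{j,m}$ with $m\le\tau+1$, the slope $s_{l,m'}$ is zero if $(l,m')=(j,m)$, negative if $l=j$ and $m'>m$, and positive otherwise.

(B) At $x_{j,\tau+2}$, it is zero if $(l,m')=(j,\tau+1)$, negative if $l=j+1$, and positive otherwise.

(C) At $p_0$, the slope $s_{0,1}$ is negative and smaller than $s_{l,1}$ for every $l\ne0$.

For (A) and (B), note that $r(x_{j,m},x_{l,m'})\to\sigma(w_{j,m},w_{l,m'})\ge-c_0$. The slope is thus positive whenever the limit of $r(x_{j,m},p_l)$ is below $-c_0$. By $V>c_0$, (10), (12), (13) and (15), only three cases remain.

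- If $l=j$, the slope is $r(x_{j,m},x_{j,m'})$. It is zero by construction in the two cases claimed. Otherwise its limit has the sign of $m-m'$, by (9) and the formula $\sigma(\rho,\rho')=\rho(\rho'-\rho)$.
- If $l=j-1$ and $m\le\tau$, the limit is $\sigma(w_{j,m},w_{j-1,m'})-\varepsilon/4$. For $m'\le\tau$ the first term exceeds $\varepsilon$ by (9). For $m'=\tau+1$ it equals $(1-m\varepsilon)m\varepsilon\ge\varepsilon/2$. The limit is positive in both cases.
- If $l=j+1$ and $m=\tau+2$, the limit is $\sigma(\nu^j,w_{j+1,m'})$. This equals $-m'\varepsilon$ for $m'\le\tau$, and is negative by (9) for $m'=\tau+1$.

Statement (C) follows from $Mp_0=(O(1),H,H^2+\gamma H)$, which gives
$$s_{l,1}(p_0)=-H^4-\gamma H^3-H^2\operatorname{Re}\omega^l+O(H).$$

Now fix $H$ so large that (A)–(C) hold and $|\alpha|+|\beta|<1/4$ in Step 3 for every $j$.

*Step 5: remote columns.* For $1\le m\le\tau+1$, put
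$$q_{l,m}=x_{l,m}+L_m(x_{l,m}-p_l),\qquad L_m\ge1.$$
Then $x_{l,m}$ lies in the open segment from $p_l$ to $q_{l,m}$, with weight at least $1/2$ on $p_l$. It follows that
$$x_{j,\tau+2}=(1-\alpha-\beta)x_{j,\tau+1}+\beta p_j+\alpha p_{j+1}$$
has positive weights on $p_j$, $q_{j,\tau+1}$ and $p_{j+1}$. The reduced costs vanish on each support by Steps 2 and 3. This proves (a).

For (b) and (c) we use the identity
$$r(x,q_{l,m})=r(x,x_{l,m})+L_ms_{l,m}(x).$$
Choose $L_{\tau+1},L_\tau,\dots,L_1$ successively, each $L_m$ so large that the following hold.

- At every iterate covered by (A) or (B), $r(x,q_{l,m})$ has the sign of its slope. A zero slope occurs only for a column in the support, whose reduced cost is zero.
- In each row of Table 2 where $q_{j,m}$ enters, its reduced cost is below that of every anchor and every $q_{l,m'}$ with $m'>m$. This is possible because its slope is negative and those columns are already fixed.
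- If $m=1$, then $r(p_0,q_{0,1})<r(p_0,q_{l,1})$ for $l\neq0$. This is possible by (C).

The last two conditions give (c) in the starting row. In every other row where a remote column enters, the columns not covered by the second condition have non-negative reduced costs, by (A) and (B). At $x_{j,\tau+1}$ all remote columns have non-negative reduced costs, so (13) selects $p_{j+1}$. This proves (c).

Finally, every remote column in $U\setminus S$ has positive slope. The only anchor that occurs in $U\setminus S$ is $p_{j-1}$, in the rows with $m\le\tau$, where its reduced cost is $\varepsilon/4$. This proves (b). □

### 4.2 The cycling theorem

**Theorem 3** (cycling under finite patience). *Let Assumption 1 hold. Suppose that, at some point $\bar x$, the subspace $F(\bar x)^\perp$ has dimension at least five and $\nabla F(\bar x)$ is not symmetric on it. Then there is an integer $N$ with the following property.*

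*For every $\tau\ge1$, every neighbourhood of $\bar x$ contains a polytope with $N(\tau+2)$ vertices on which simplicial decomposition, started at a suitable vertex, never terminates under any dropping rule of patience $\tau$. The iterates $x^1,x^2,\dots$ are the same for all such rules and repeat after $N(\tau+2)$ iterations. Every column generation problem has a unique solution. In every iteration at most three stored columns have positive weight, and all others are idle.*

*Proof* Apply Lemma 2 with $A=\nabla F(\bar x)$ and $E=F(\bar x)^\perp$, and then Lemma 3. Let $P$ be the convex hull of the columns. Each column enters in some row, so all $N(\tau+2)$ of them are vertices of $P$.

For $t>0$, put $X=\bar x+tTP$ and
$$G_t(\xi)=t^{-1}T^{\mathrm T}F(\bar x+tT\xi).$$
The reduced costs of $F$ on $X$ are $t^2$ times those of the strongly monotone operator $G_t$ on $P$. It therefore suffices to study $G_t$. Since $T^{\mathrm T}F(\bar x)=0$, we have $G_t(\xi)\to M\xi$ uniformly on $P$ as $t\downarrow0$.

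Consider a row of Table 2, and let $\tilde x$ solve the problem for $G_t$ on $\operatorname{conv}S$. The variational inequalities for $x$ and $\tilde x$ imply
$$\langle M(\tilde x-x),\tilde x-x\rangle\le\langle M\tilde x-G_t(\tilde x),\tilde x-x\rangle .$$
Hence $\tilde x\to x$. For small $t$, the point $\tilde x$ lies in the relative interior of $\operatorname{conv}S$, so its reduced costs vanish on $S$. The finitely many strict inequalities in (b) and (c) persist. Fix such a $t$, small enough also for $X$ to lie in the given neighbourhood, and replace each iterate in the table by its $\tilde x$. Then (a)–(c) hold for $G_t$.

We show by induction that the method passes through the rows in the order
$$p_0;\quad x_{0,1},\dots,x_{0,\tau+2};\quad x_{1,1},\dots,x_{1,\tau+2};\quad\dots,$$
with a stored set $W$ satisfying $S\subseteq W\subseteq U$. This is true at the start.

Suppose that it is true in some row. By (a) and (b), the listed iterate solves the restricted problem, and its only representation by stored columns uses exactly $S$. No column of $S$ can therefore be dropped. By (c), the method does not stop, and it generates the listed entering column. The next support is contained in $S$ together with that column, which gives the first inclusion in the next row.

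The next permitted set contains $U$ and the entering column, except in the passage from $x_{j,\tau}$ to $x_{j,\tau+1}$, where $C_{j-1}$ must disappear. Any column of $C_{j-1}$ still stored at that time has been stored and idle at all $\tau$ iterates $x_{j,1},\dots,x_{j,\tau}$. The rule must drop it. This gives the second inclusion and completes the induction. The stages repeat modulo $N$. □

**Corollary 1** (characterization of safe dropping). *Let $n\ge6$ and let Assumption 1 hold. The statements of Theorem 1 are also equivalent to each of the following.*

(iv) *Under every dropping rule, simplicial decomposition terminates on every polytope from every vertex.*

(v) *Under some dropping rule of finite patience, simplicial decomposition terminates on every polytope from every vertex.*

*Proof* On a polytope, simplicial decomposition has finitely many possible iterates, so convergence implies termination. Thus (iii) implies (iv), which implies (v). If $F$ is not integrable, Theorem 3 applies at a point where (1) fails, and so (v) is false. □

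### 4.3 Remarks

*Remark 2* (stability). The cycle involves no ties, so tie-breaking rules cannot remove it. The proof of Theorem 3 shows that it survives small uniform perturbations of the operator. The polytope can also be made full-dimensional by adding points close to its centroid, since these are never generated.

*Remark 3* (size of the polytope). Consider the rule that drops a column only after $\tau$ idle iterations. Its first $\tau$ iterations each add a new vertex, so it cannot cycle on a polytope with at most $\tau$ vertices. For a fixed operator, the number of vertices in Theorem 3 thus has the optimal order in $\tau$.

## 5 Instances of the cycling theorem

### 5.1 Affine operators

**Corollary 2** (symmetry is necessary). *Let $n\ge5$ and $F(x)=Ax+b$, with $A$ positive definite. Fix a dropping rule of finite patience. Simplicial decomposition terminates on every polytope from every vertex if and only if $A$ is symmetric.*

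*Proof* If $A$ is symmetric, then $\frac12x^{\mathrm T}Ax+b^{\mathrm T}x$ is an ordinal potential, and termination follows as in Corollary 1. Otherwise apply Theorem 3 at the zero $\bar x$ of $F$, where $F(\bar x)^\perp=\mathbb R^n$. □

In these dimensions, von Hohenbalken's finiteness theorem therefore extends to no asymmetric positive definite matrix.

### 5.2 Saddle-point problems

On a product set it is natural to store columns for each factor separately. The restricted saddle-point problem is solved on the product of the two hulls, and one column per factor is generated by linearization. We call this *disaggregated* simplicial decomposition.

**Corollary 3** (arbitrarily weak coupling). *For every $\delta>0$ and $\tau\ge1$, there are a polytope $P\subset\mathbb R^5$ and a matrix $B$ with $\|B\|=\delta$ such that disaggregated simplicial decomposition for*
$$\min_{x_1\in P}\ \max_{x_2\in P}\ \ \tfrac12\|x_1\|^2+x_1^{\mathrm T}Bx_2-\tfrac12\|x_2\|^2$$
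*cycles from a suitable pair of vertices whenever both factors use dropping rules of patience $\tau$.*

*Proof* Take $\gamma=0$ in (2), so that $B=M-I$ is skew-symmetric with norm $\delta$. Let $P$ be the convex hull of the columns from Lemma 3. At a point $(x,x)$, the two partial gradients are $Mx$ and $-Mx$. Both factors therefore have the reduced costs of Lemma 3. In any row of Table 2, the pair $(x,x)$ is the unique restricted saddle point whenever both stored sets lie between $S$ and $U$. Starting from $(p_0,p_0)$, the induction in Theorem 3 applies to each factor. □

## 6 Concluding remarks

With linear column generation and exact restricted problems, the set-independent merit function of Larsson et al. (2015) marks the exact limit of column dropping for operators satisfying Assumption 1, if convergence is required on all feasible sets. This holds for $n\ge3$ under their general update, and for $n\ge6$ under each rule of finite patience.

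Our negative results do not cover rules that can retain an idle column indefinitely, such as the gap test of Lawphongpanich and Hearn (1984) or rules based on the size of the reduced costs. Nor do they extend to all nonlinear column generation problems, since a Newton subproblem solves an affine instance at once.

We have not determined the least dimension in which simplicial decomposition can cycle under arbitrarily small asymmetry. For affine operators, Lemma 2, Theorem 2 and Corollary 2 show that it is three, four or five.

## References

Carathéodory C (1911) Über den Variabilitätsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen. Rend Circ Mat Palermo 32:193–217

Dafermos S (1983) An iterative scheme for variational inequalities. Math Program 26:40–47

Debreu G (1972) Smooth preferences. Econometrica 40:603–615

Dieudonné J (1960) Foundations of modern analysis. Academic Press, New York

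Gale D (1963) Neighborly and cyclic polytopes. Proc Sympos Pure Math 7:225–232

Gidel G, Jebara T, Lacoste-Julien S (2017) Frank–Wolfe algorithms for saddle point problems. In: Proceedings of AISTATS. arXiv:1610.07797

Hammond JH (1984) Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms. PhD thesis, Massachusetts Institute of Technology

Hammond JH, Magnanti TL (1987) Generalized descent methods for asymmetric systems of equations. Math Oper Res 12:678–699

Harks T (2026) Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127

Hearn DW, Lawphongpanich S, Ventura JA (1987) Restricted simplicial decomposition: computation and extensions. Math Program Study 31:99–118

Hough M (2026) Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104

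Hurwicz L, Richter MK (1979) Ville axioms and consumer theory. Econometrica 47:603–619

Larsson T, Migdalas A, Patriksson M (2015) A generic column generation principle: derivation and convergence analysis. Oper Res Int J 15:163–198

Lawphongpanich S, Hearn DW (1984) Simplicial decomposition of the asymmetric traffic assignment problem. Transp Res B Methodol 18:123–133

Monderer D, Shapley LS (1996) Potential games. Games Econ Behav 14:124–143

Pang J-S, Chan D (1982) Iterative methods for variational and complementarity problems. Math Program 24:284–313

Samuelson PA (1950) The problem of integrability in utility theory. Economica 17:355–385

Ville J (1951) The existence-conditions of a total utility function. Rev Econ Stud 19:123–128

von Hohenbalken B (1977) Simplicial decomposition in nonlinear programming algorithms. Math Program 13:49–68
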